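\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\D}{\mathcal{D}}

\title{The whole core of a matching market with middlemen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atay, Bahel and Solymosi proved that matching markets with middlemen are totally balanced, and that the face of the core on which middlemen earn nothing is the core of an assignment game. First, we show that the whole core is affinely isomorphic to the core of an explicit assignment game, by a map that preserves the nucleolus and the payoffs of buyers and sellers. This holds in their model, which we call linear, and more generally whenever the middlemen's technologies are substitutable. Second, for linear markets we determine exactly which sets of core payoffs and which marginal contributions the middlemen can have. In particular, every down-closed rational polytope occurs. Finally, we answer their question on the bargaining set. In a linear market it equals the core if there are at most two buyers or at most two sellers. It can be larger with three buyers, and it can also be larger in a market with a single middleman.
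\end{abstract}

\section{Introduction}

Think of a housing market in which every owner has one house to sell and every buyer wants one house. The two parties to a sale can deal with each other, or they can go through an agency, which may handle many sales at once. Money can be transferred freely. A good agency creates surplus, but what it can charge is limited by the other deals open to its clients. We ask which divisions of the total surplus are stable, and how much the agencies receive in them.

Without middlemen this is the assignment game of Shapley and Shubik (1971), whose core is a non-empty lattice. Quint (1991) characterized the polytopes that arise as such cores, the ``45-degree lattices''. Llerena et al.\ (2011) located the nucleolus inside the core by a bisection property. The kernel is contained in the core (Driessen, 1998), and the bargaining set is equal to it (Solymosi, 1999). For the three-sided supplier-firm-buyer game, Stuart (1997) proved that the core is non-empty, and Atay and Solymosi (2018) proved that it equals the bargaining set.

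Our starting point is the model of Atay, Bahel and Solymosi (2023), henceforth ABS. There each middleman has her own surplus matrix and may serve any number of pairs. We call these markets \emph{linear}. The main theorem of ABS (Theorem 2 of the 2021 preprint) says that the game is totally balanced, and identifies the core allocations that pay zero to all middlemen with the core of an assignment game. They deduce that buyer-optimal and seller-optimal core allocations exist. On the remainder of the core they show that a middleman-optimal allocation may fail to exist and, in the published version, that with two buyers and two sellers each middleman can reach her marginal contribution. Their preprint ends by asking how the core is related to the bargaining set.

Two other lines of work are close to ours. For many-to-one markets with additive values, Atay et al.\ (2024) describe the core as a 45-degree lattice and show that the kernel can leave it, while Bateni et al.\ (2010) compute the nucleolus. The second line is the theory of substitutes (Kelso and Crawford, 1982; Sun and Yang, 2006; Hatfield et al., 2013). It shows that competitive prices exist and that they are described by bounds on price differences (Murota, 2003).

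We obtain three main results. The first passes from one face of the core to all of it. The core of a market with $n$ buyers and sellers in total is a copy of the core of an explicit $(n+1)\times(n+1)$ assignment game, and the two nucleoli correspond (Theorem \ref{thm:main}). This is proved for all \emph{substitutable} markets, a class that contains the linear markets, Stuart's markets and job markets with gross substitutes. The statement on the core combines the price theory just mentioned with Quint's idea. The statement on the nucleolus needs more, because games with the same core can have different nucleoli. It rests on an exact decomposition of the excess of every coalition.

The second result describes what middlemen can earn in linear markets (Theorem \ref{thm:payoffs}). The possible sets of their core payoff vectors are precisely the non-empty polytopes $\{y\ge0: Gy\le\theta\}$ with $G$ a non-negative integer matrix. Their marginal contributions can be prescribed at the same time, subject only to being upper bounds on these payoffs.

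The third result answers the question of ABS (Theorem \ref{thm:barg} and Examples \ref{ex:kernel} and \ref{ex:barg}). In a linear market whose short side has at most two members, the bargaining set is the core. In a substitutable market with one middleman, the kernel lies in the core. Neither number can be increased, and one middleman already suffices to separate the bargaining set from the core.

Section \ref{sec:prel} recalls the solution concepts and Section \ref{sec:model} sets up the model. Sections \ref{sec:core}, \ref{sec:pay} and \ref{sec:barg} prove the three results in turn. Section \ref{sec:conc} mentions what remains open.

\section{Preliminaries}\label{sec:prel}

A \emph{TU game} on a finite set $N$ is a function $v:2^N\to\R$ with $v(\emptyset)=0$. All games below are superadditive and vanish on singletons, so they are monotonic. For $x\in\R^N$ write $x(T)=\sum_{t\in T}x_t$. The \emph{excess} of $T$ at $x$ is $e(T)=v(T)-x(T)$, and its \emph{slack} is $-e(T)$. An \emph{imputation} is a vector $x\ge0$ with $x(N)=v(N)$. The \emph{core}, $\Core(v)$, consists of the imputations at which no excess is positive. A game is \emph{totally balanced} if all its subgames have non-empty cores. No core allocation gives player $t$ more than her \emph{marginal contribution} $mc_t=v(N)-v(N\setminus\{t\})$.

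The \emph{nucleolus} (Schmeidler, 1969) is the unique imputation that lexicographically maximizes the list of all slacks arranged in non-decreasing order. It belongs to the core if the core is non-empty. For $t\ne l$ put $s_{tl}=\max\{e(T):t\in T,\ l\notin T\}$. For our games, the \emph{kernel} is the set of imputations with $s_{tl}=s_{lt}$ for all $t\neq l$ (Maschler et al., 1979).

An \emph{objection} of $t$ against $l$ at an imputation $x$ consists of a coalition $R$ with $t\in R$, $l\notin R$, and strictly positive bonuses $u\in\R^R$ with $u(R)\le e(R)$. It is \emph{countered} by a coalition $T$ if $l\in T$, $t\notin T$ and $e(T)\ge u(T\cap R)$. The \emph{bargaining set} (Davis and Maschler, 1967) consists of the imputations at which every objection is countered. It contains both the core and the kernel.

The players of the \emph{assignment game} $w_C$ of a non-negative matrix $C$ are its rows and columns. The worth of a coalition is the largest weight of a matching inside it. By Shapley and Shubik (1971) the core is non-empty. It consists of the non-negative row and column payoffs $(u,u')$ with $u_r+u'_t\ge c_{rt}$ for all $r,t$, whose sum is the weight of an optimal matching.

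\section{Markets with middlemen and their technologies}\label{sec:model}

Let $B$, $M$ and $S$ be disjoint finite sets of buyers, middlemen and sellers. The members of $U=B\cup S$ are called \emph{traders}, and $N=U\cup M$. A direct trade between buyer $i$ and seller $k$ yields $a_{ik}\ge0$. Middleman $j$ has a \emph{technology} $f_j:2^U\to\R$ with $f_j(\emptyset)=0$, where $f_j(X)$ is the surplus she generates with the set of clients $X$. These data form a \emph{market} $\gamma$.

There are three kinds of \emph{basic coalitions} $E$, each with a value $a(E)$:
\[
a(\{t\})=0,\qquad a(\{i,k\})=a_{ik},\qquad a(\{j\}\cup X)=f_j(X),
\]
where $t\in U$, $(i,k)\in B\times S$, $j\in M$ and $X\subseteq U$. A \emph{$T$-matching} is a partition of $T$ into basic coalitions. The worth $v(T)=v_\gamma(T)$ is the largest total value of a $T$-matching. An $N$-matching attaining $v(N)$ is \emph{optimal}. Thus $x$ is in the core if and only if $x(E)\ge a(E)$ for all basic $E$ and $x(N)\le v(N)$. In that case $x(E)=a(E)$ for every $E$ in an optimal matching.

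The market is \emph{linear} if each $j$ has a matrix $A^{(j)}\ge A=(a_{ik})$ and $f_j=w_{A^{(j)}}$. The games of linear markets are exactly those of ABS.

For $X\subseteq U$, let $\sigma_X(t)=1$ if $t$ is a buyer outside $X$ or a seller in $X$, and let $\sigma_X(t)=-1$ otherwise. A \emph{move at $X$} is a set consisting of one trader, or of two traders with opposite signs $\sigma_X$. Write $\sd$ for symmetric difference. Passing from $X$ to $X\sd Q$ by a move $Q$ adds or drops one client, adds or drops a buyer together with a seller, or replaces a client by another one from the same side.

\begin{definition}
A technology $f$ is \emph{substitutable} if for all $X,Y\subseteq U$ and $t\in X\sd Y$ there is a move $Q$ at $X$ with $t\in Q\subseteq X\sd Y$ and
\begin{equation}\label{eq:exch}
f(X)+f(Y)\le f(X\sd Q)+f(Y\sd Q).
\end{equation}
A market is substitutable if all its technologies are.
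\end{definition}

The condition says that $X\mapsto f(X\sd S)$ is M$^\natural$-concave. It is the ``gross substitutes and complements'' condition of Sun and Yang (2006), see Shioura and Yang (2015), and for $S=\emptyset$ it is the gross substitutes condition (Fujishige and Yang, 2003). It is clearly preserved when we delete traders, add traders whom $f$ ignores, or subtract an additive function. We quote two known facts.

\begin{itemize}
\item[(F1)] If $g_1,\dots,g_m$ are substitutable, there are $p\in\R^U$ and a partition of $U$ into possibly empty sets $Y_1,\dots,Y_m$ such that $Y_h$ maximizes $g_h(Y)-p(Y)$ for each $h$ (Sun and Yang, 2006; Shioura and Yang, 2015).
\item[(F2)] If $f$ is not substitutable, there is $p\in\R^U$ such that $f-p$ has exactly two maximizers $X,Y$, and $X\sd Y$ is not a move at $X$. This is the description of substitutes by their demand type (Baldwin and Klemperer, 2019, with Fujishige and Yang, 2003), applied to $X\mapsto f(X\sd S)$. It is used only in Proposition \ref{prop:max}.
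\end{itemize}

Our examples come from networks. Take an acyclic digraph whose nodes include $U$, with an integer capacity and a real profit per unit on each arc. An integral flow within the capacities is \emph{feasible for $X$} if its net supply is $0$ or $1$ at each seller in $X$, is $0$ or $-1$ at each buyer in $X$, and is $0$ elsewhere. The \emph{network technology} assigns to $X$ the largest profit of such a flow. Arcs from $k$ to $i$ with profit $a^{(j)}_{ik}$ give a middleman of a linear market. Sending all flow through one arc of capacity one gives a firm of Stuart (1997). The following lemma is standard (Murota, 2003), and we include the short proof.

\begin{lemma}\label{lem:net}
Network technologies are substitutable. In particular, every linear market is substitutable.
\end{lemma}

\begin{proof}
A subset of $X\sd Y$ is a move at $X$ exactly when it is a move at $Y$, so we may assume $t\in X\setminus Y$. Let $\phi,\psi$ be optimal flows for $X,Y$. If $\phi$ has net supply zero at $t$, take $Q=\{t\}$.

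Otherwise decompose $\phi-\psi$ into unit paths and cycles that agree with it in sign on every arc. One path $\omega$ joins $t$ to a trader $t'$ at which $\phi-\psi$ has the opposite net supply. The flows $\phi-\omega$ and $\psi+\omega$ respect the capacities and have the same total profit as $\phi$ and $\psi$. Their net supplies are those of $\phi$ and $\psi$, interchanged at $t$ and $t'$. Hence they are feasible for $X\sd Q$ and $Y\sd Q$, where $Q=\{t\}$ if $t'\in X\cap Y$, and $Q=\{t,t'\}$ if $t'\in X\sd Y$. In the second case the net supplies of $\phi-\psi$ at $t,t'$ are $\sigma_X(t),\sigma_X(t')$, so $Q$ is a move.
\end{proof}

We also need a familiar consequence of \eqref{eq:exch}.

\begin{lemma}\label{lem:split}
If $f$ is substitutable and $X,Y\subseteq U$, then $X\sd Y$ can be partitioned into moves $Q_1,\dots,Q_m$ at $X$ such that $f(Y)-f(X)\le\sum_h[f(X\sd Q_h)-f(X)]$.
\end{lemma}

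\begin{proof}
We use induction on $|X\sd Y|$, the case $X=Y$ being trivial. By \eqref{eq:exch},
\[
f(Y)-f(X)\le[f(X\sd Q)-f(X)]+[f(Y\sd Q)-f(X)].
\]
Now apply the induction hypothesis to $X$ and $Y\sd Q$, whose symmetric difference is $(X\sd Y)\setminus Q$.
\end{proof}

\section{The core and the nucleolus}\label{sec:core}

Outside the linear model it may be impossible to pay all middlemen zero, so the existence argument of ABS does not apply. Existence follows instead from (F1).

\begin{proposition}\label{prop:bal}
The game of a substitutable market is totally balanced.
\end{proposition}

\begin{proof}
Apply (F1) to the technologies $f_j$ and to $|U|+1$ copies of $w_A$. Some copy receives the empty set, so $w_A(Y)\le p(Y)$ for all $Y$. Give $p_t$ to each trader $t$, and give $\max_X[f_j(X)-p(X)]$ to each middleman $j$. Every basic coalition then receives at least its value. The total paid is the sum of the surpluses of the sets in the partition, which is at most $v(N)$. So the core is non-empty. Every subgame is again the game of a substitutable market.
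\end{proof}

Fix a substitutable market and an optimal matching $\mu$, and let $X_j$ be the set of clients of $j$ in $\mu$. The core lies in the affine space
\[
H=\{x\in\R^N: x_j=f_j(X_j)-x(X_j)\text{ for all }j\in M\}.
\]
Let $U_0=U\cup\{0\}$, where $0$ is a new symbol. A point $x\in H$ is determined by its \emph{potential} $\xi\in\R^{U_0}$, defined by
\[
\xi_i=x_i\ \ (i\in B),\qquad \xi_k=-x_k\ \ (k\in S),\qquad \xi_0=0 .
\]
The following functions on $H$ are called \emph{elementary slacks}:
\begin{itemize}
\item[(a)] $x(E)-a(E)$, for each basic $E\subseteq U$;
\item[(b)] $a(E)-x(E)$, for each $E\in\mu$ with $E\subseteq U$;
\item[(c)] $x(E)-a(E)$, for $E=\{j\}\cup(X_j\sd Q)$ with $j\in M$ and $Q$ a move at $X_j$.
\end{itemize}
On $H$, the function in (c) equals
\begin{equation}\label{eq:c}
f_j(X_j)-f_j(X_j\sd Q)+\sum_{t\in Q}\sigma_{X_j}(t)\,\xi_t .
\end{equation}
Hence every elementary slack has the form $\alpha+\xi_r-\xi_t$ with distinct $r,t\in U_0$. Let $d_{rt}$ be the least constant $\alpha$ that occurs for the ordered pair $(r,t)$, with $d_{rt}=\infty$ if none does. Put
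\[
\rho_{rt}(\xi)=d_{rt}+\xi_r-\xi_t,\qquad
\Pi=\{\xi:\ \xi_0=0,\ \rho_{rt}(\xi)\ge0\text{ for all }r\ne t\}.
\]

\begin{lemma}\label{lem:dec}
As a function on $H$, the slack of any coalition is a non-negative constant plus a sum of elementary slacks. The core consists of the points of $H$ whose potential lies in $\Pi$.
\end{lemma}

\begin{proof}
The slack of $T$ is the sum of $x(E)-a(E)$ over the members $E$ of a $T$-matching of value $v(T)$. The members contained in $U$ give terms of type (a). For $E=\{j\}\cup Y$ and $x\in H$ we have
\[
x(E)-a(E)=f_j(X_j)-f_j(Y)+\sum_{t\in X_j\sd Y}\sigma_{X_j}(t)\,\xi_t .
\]
Partition $X_j\sd Y$ as in Lemma \ref{lem:split}. The right-hand side is then the sum of the functions \eqref{eq:c} for $Q_1,\dots,Q_m$ and a non-negative constant.

So if $\xi\in\Pi$, all slacks are non-negative. Moreover (a), (b) and the definition of $H$ give $x(E)=a(E)$ for all $E\in\mu$, whence $x(N)=v(N)$. Conversely, every elementary slack is non-negative on the core.
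\end{proof}

Thus $\Pi$ is a non-empty polytope. Call $\xi\in\Pi$ \emph{central} if, for every non-empty $Z\subseteq U$, it is the midpoint of the segment $\Pi\cap(\xi+\R\mathbf 1_Z)$. Along this segment the buyers in $Z$ gain and the sellers in $Z$ lose at a common rate, and each middleman absorbs the change among her clients. The next lemma extends the bisection property of Llerena et al.\ (2011) to our markets. Its uniqueness part is the uniqueness of max-balanced potentials (Schneider and Schneider, 1991).

\begin{lemma}\label{lem:central}
The potential of the nucleolus is the only central point of $\Pi$.
\end{lemma}

\begin{proof}
For $\xi\in\Pi$ and $\emptyset\ne Z\subsetneq U_0$, let
\[
\lambda^+(Z)=\min_{r\notin Z,\ t\in Z}\rho_{rt}(\xi),\qquad \lambda^-(Z)=\lambda^+(U_0\setminus Z).
\]
For $Z\subseteq U$, we have $\xi+\varepsilon\mathbf 1_Z\in\Pi$ exactly when $-\lambda^-(Z)\le\varepsilon\le\lambda^+(Z)$. So these numbers are finite. By taking complements we see that $\xi$ is central if and only if $\lambda^+(Z)=\lambda^-(Z)$ for all $\emptyset\ne Z\subsetneq U_0$.

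Let $\xi$ be the potential of the nucleolus, and suppose that $\lambda^-<\lambda^+$ for some $Z\subseteq U$. Move to $\xi+\varepsilon\mathbf 1_Z$ with $\varepsilon>0$ small. We remain in $\Pi$. Every elementary slack changes by $0$ or $\pm\varepsilon$, and those that fall start at $\lambda^+$ or more. By Lemma \ref{lem:dec}, a coalition whose slack falls starts at $\lambda^+$ or more, so it stays above $\lambda^-$.

Some elementary slack starts at $\lambda^-$ and rises. It is not of type (b), because those vanish throughout $\Pi$. So it is $x(E)-a(E)$ for a basic $E$. As $v(E)\ge a(E)$, the slack of $E$ starts at $\lambda^-$ or less and rises. Let $\lambda\le\lambda^-$ be the least initial slack of a coalition whose slack changes. After the move all such coalitions have slack above $\lambda$. This is a lexicographic improvement, a contradiction. The case $\lambda^+<\lambda^-$ is excluded by moving in the opposite direction. Hence $\xi$ is central.

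Now suppose that $\xi\ne\xi'$ are both central, and let $\delta=\xi'-\xi$. Since $\delta_0=0$, the vector $\delta$ is not constant. Let $\lambda$ be the least of the numbers $\rho_{rt}(\xi)$ and $\rho_{rt}(\xi')$ over the pairs with $\delta_r\ne\delta_t$. It is finite, because $\lambda^+$ is finite on the level sets of $\delta$. By symmetry assume $\lambda=\rho_{rt}(\xi)$. The set $Z=\{z:\delta_z\ge\max(\delta_r,\delta_t)\}$ contains exactly one of $r,t$, so $\lambda^+(Z)=\lambda^-(Z)\le\lambda$ at $\xi$. Thus there are $r'\notin Z$ and $t'\in Z$ with $\rho_{r't'}(\xi)\le\lambda$. Then $\rho_{r't'}(\xi')=\rho_{r't'}(\xi)+\delta_{r'}-\delta_{t'}<\lambda$, contrary to the choice of $\lambda$.
\end{proof}

We can now define the assignment game. For $t\in U_0$, let $\ell_t=v(N)$ if $t\in U$ and $\ell_0=0$. Let $o_t=v(N)$ if $t\in S$ and $o_t=0$ otherwise. Define a matrix $C$ with rows and columns indexed by $U_0$ by
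\begin{equation}\label{eq:C}
c_{tt}=\ell_t,\qquad c_{rt}=\max\{0,\ \ell_t+o_r-o_t-d_{rt}\}\quad(r\ne t).
\end{equation}
For $x\in H$ let $\Phi(x)=(u,u')$, where $u=\xi+o$ gives the row payoffs and $u'=\ell-u$ the column payoffs. Then $u_i=x_i$ for each buyer and $u'_k=x_k$ for each seller. So every trader keeps her payoff and receives an artificial partner on the other side, while the middlemen disappear.

\begin{theorem}\label{thm:main}
Let $\gamma$ be a substitutable market, for instance a linear one, and let $C$ be given by \eqref{eq:C}. Then
\begin{itemize}
\item[(i)] $\Phi$ is an affine bijection from $\Core(v_\gamma)$ onto $\Core(w_C)$;
\item[(ii)] $\Phi$ maps the nucleolus of $v_\gamma$ to the nucleolus of $w_C$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The map is affine and injective on $H$. For $r\ne t$ with $d_{rt}$ finite,
\begin{equation}\label{eq:id}
u_r+u'_t-(\ell_t+o_r-o_t-d_{rt})=\rho_{rt}(\xi).
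\end{equation}
Let $x$ be a core allocation, which exists by Proposition \ref{prop:bal}. Since $0\le x_t\le v(N)$, we have $u,u'\ge0$. With \eqref{eq:id} this gives $u_r+u'_t\ge c_{rt}$ for all $r,t$, with equality on the diagonal. Hence the diagonal is an optimal matching of $C$, and $\Phi(x)\in\Core(w_C)$.

Conversely, let $(u,u')\in\Core(w_C)$. As the diagonal is optimal, $u+u'=\ell$, and in particular $u_0=0$. By \eqref{eq:id}, $\xi=u-o$ lies in $\Pi$. By Lemma \ref{lem:dec} it is the potential of a core allocation, whose image is $(u,u')$.

(ii) The game $w_C$ is the game of a market without middlemen, with the rows as buyers and the columns as sellers. So Lemma \ref{lem:central} applies to it. Given a non-empty $Z\subseteq U$, use the set made of the rows and the columns indexed by $Z$. We find that the nucleolus of $w_C$ bisects the segment of $\Core(w_C)$ through it in the direction $(\mathbf 1_Z,-\mathbf 1_Z)$. Under the bijection in (i) this is the direction $\mathbf 1_Z$ in $\Pi$. So the nucleolus of $w_C$ corresponds to a central point of $\Pi$. By Lemma \ref{lem:central}, that point is the potential of the nucleolus of $v_\gamma$.
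\end{proof}

The side-optimal allocations of ABS now appear within a lattice structure on the whole core.

\begin{corollary}\label{cor}
In a substitutable market with $n$ traders, the core has at most $n(n+1)$ facets. It is a lattice for the order in which all buyers gain and all sellers lose. Its top element gives every buyer her marginal contribution and every seller her least core payoff. The symmetric statement holds for its bottom element.
\end{corollary}

\begin{proof}
The polytope $\Pi$ is defined by at most $n(n+1)$ inequalities, each of which is preserved by coordinatewise maxima and minima. It remains to show that each trader $t$ receives $mc_t$ somewhere in the core. Add a trader $t^+$ on the other side, ignored by all technologies, with direct surplus $mc_t$ with $t$ and $0$ with everybody else. The worth of the grand coalition does not change. So a core allocation of the new market, which exists by Proposition \ref{prop:bal}, gives $0$ to $t^+$ and at least $mc_t$ to $t$. Its restriction to $N$ is in $\Core(v_\gamma)$.
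\end{proof}

\begin{example}
Example 3 in the preprint of ABS has two buyers, two sellers and three middlemen. Its only positive surpluses are $a^{(1)}_{11}=2$, $a^{(2)}_{22}=10$, $a^{(3)}_{12}=2$ and $a^{(3)}_{21}=4$. Writing $x$ and $z$ for the payoffs of buyers and sellers, the whole core is given by $x,z\ge0$ and
\[
x_1+z_1\le2,\qquad x_2+z_2\le10,\qquad x_1+z_2\ge2,\qquad x_2+z_1\ge4 .
\]
Take $x=(2/3,46/9)$ and $z=(2/3,28/9)$, and view an inequality on $\xi_r-\xi_t$ as an arc from $r$ to $t$. The cycle $b_1\to0\to s_1\to b_1$ has slack $2/3$ on each arc. The path $b_1\to s_2\to b_2\to s_1$ has slack $16/9$ on each arc, and the other two slacks are larger. So the point is central, and it gives the nucleolus. The middlemen receive $(2/3,16/9,0)$, so the nucleolus lies outside the face described by ABS.
\end{example}

Among non-decreasing technologies, no further one can be admitted in Proposition \ref{prop:bal} or Theorem \ref{thm:main}. This is a maximal domain statement of the kind introduced by Gul and Stacchetti (1999); see also Hatfield et al.\ (2013). Here direct trade alone destroys the core.

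\begin{proposition}\label{prop:max}
Let $f$ be a non-decreasing technology on $U$ that is not substitutable. There is a market with an empty core whose traders include $U$ and whose only middleman has the technology $W\mapsto f(W\cap U)$.
\end{proposition}

\begin{proof}
Take $p,X,Y$ from (F2). As $X\sd Y$ is not a move, it contains distinct $t,t'$ with $\sigma_X(t)=\sigma_X(t')$. All prices on $X\sd Y$ are positive. Indeed, if $r\in Y\setminus X$ had $p_r\le0$, then $X\cup\{r\}$ would be a third maximizer, and likewise for $X\setminus Y$. By monotonicity, the set $O$ of traders with negative prices lies in $X\cap Y$. Put $q=\max(p,0)$. Then $f(W)-q(W)\le f(W\cup O)-p(W\cup O)+p(O)$, with equality if $O\subseteq W$. So $X$ and $Y$ maximize $f-q$, and every maximizer agrees with $X$ or with $Y$ on $\{t,t'\}$.

Give each $r\in U\setminus\{t,t'\}$ a new partner $r^+$ with direct surplus $q_r$. If $t,t'$ are on the same side, add a trader $z$ on the other side, with direct surpluses $q_t+1$ and $q_{t'}+1$ with them. If they are on opposite sides, let their direct surplus be $q_t+q_{t'}$. All other direct surpluses are zero. Let $x$ pay $q$ on $U$, $\max(f-q)$ to the middleman $j$, $1$ to $z$, and $0$ to each $r^+$. Then $x(E)\ge a(E)$ for all basic $E$. Call $E$ tight if equality holds.

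Put weight $1/2$ on $\{j\}\cup X$, on $\{j\}\cup Y$, and on each pair of positive direct surplus that meets $\{t,t'\}$. Add weights on the coalitions $\{r,r^+\}$ and $\{r^+\}$ so that every player has total weight one. All these coalitions are tight. If the core were non-empty, the weighted sum of their core inequalities would give $v(N)\ge x(N)$. An optimal matching would then consist of tight coalitions.

If $t,t'$ are on the same side, $z$ must be paired with one of them, and the other must be a client of $j$. But $X$ and $Y$ each contain both or neither. If they are on opposite sides, exactly one of them is a client of $j$, and the other has no tight coalition left. Both cases are impossible.
\end{proof}

\section{The core payoffs of the middlemen}\label{sec:pay}

By Corollary \ref{cor}, the traders' core payoffs have a rigid structure. We now show that the middlemen's payoffs have almost none, even in linear markets. Let $P(\gamma)\subseteq\R^M_+$ be the projection of the core on the middlemen's coordinates, and let $mc(\gamma)=(mc_j)_{j\in M}$. A set $P\subseteq\R^M_+$ is \emph{down-closed} if $y\in P$ and $0\le y'\le y$ imply $y'\in P$.

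\begin{theorem}\label{thm:payoffs}
Let $M$ be a non-empty finite set, $P\subseteq\R^M$ and $\beta\in\R^M$. There is a linear market $\gamma$ with set of middlemen $M$, $P(\gamma)=P$ and $mc(\gamma)=\beta$ if and only if
\begin{itemize}
\item[(i)] $P$ is non-empty and equals $\{y\in\R^M_+:Gy\le\theta\}$ for a non-negative integer matrix $G$ and a real vector $\theta$, and
\item[(ii)] $y\le\beta$ for all $y\in P$.
\end{itemize}
\end{theorem}

\begin{proof}
Call $\pi\in\R^U_+$ \emph{admissible} if $\pi_i+\pi_k\ge a_{ik}$ for all $i,k$. Let $\varphi_j(\pi)=\max_X[f_j(X)-\pi(X)]$. In a linear market this is the weight of an optimal matching for the matrix with entries $\max\{0,a^{(j)}_{ik}-\pi_i-\pi_k\}$. For admissible $\pi$, the vector $(\pi,\varphi(\pi))$ pays each basic coalition at least its value, so
\begin{equation}\label{eq:dual}
\pi(U)+\sum_{j\in M}\varphi_j(\pi)\ge v(N).
\end{equation}
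The core consists of the vectors $(\pi,\varphi(\pi))$ with $\pi$ admissible and equality in \eqref{eq:dual}.

\smallskip
\emph{Necessity.} Condition (ii) holds in every game. Take a core allocation $(\pi,y)$ and a middleman $j$. Let $q$ be a core allocation of the assignment game of the matrix just described, so that $q(U)=y_j$. Then $\pi+q$ is admissible, $\varphi_j(\pi+q)=0$, and $\varphi_h(\pi+q)\le y_h$ for $h\ne j$. By \eqref{eq:dual} these inequalities are equalities and $\pi+q$ gives a core allocation. So any one coordinate of a point of $P(\gamma)$ can be replaced by zero. By convexity, $P(\gamma)$ is down-closed.

The core inequalities have integer coefficients, so Fourier--Motzkin elimination gives $P(\gamma)=\{y\ge0:Gy\le\theta\}$ with $G$ integral. Replace the negative entries of $G$ by zero. The new inequalities imply the old ones on $\R^M_+$, and they hold on $P(\gamma)$ because it is down-closed. This proves (i).

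\smallskip
\emph{Sufficiency, Step 1: sums.} Multiplying all surpluses by $\lambda\ge0$ multiplies $P(\gamma)$ and $mc(\gamma)$ by $\lambda$. Given two linear markets with the same middlemen and disjoint sets of traders, form their union, with zero surplus on all trades across them. The worths and the functions $\varphi_j$ add up. A vector is admissible exactly when both its parts are, and then equality holds in \eqref{eq:dual} exactly when it holds in both parts. Hence the vectors $mc$ add up, and the sets $P$ add up as Minkowski sums.

\smallskip
\emph{Step 2: integer vertices.} Let $P$ be a down-closed polytope with integer vertices $\alpha^1,\dots,\alpha^R$. We realize it with $mc_j=\max_{y\in P}y_j$. The construction is modelled on the chain polytopes of Stanley (1986).

A \emph{task} is a triple $\tau=(r,j,m)$ with $1\le r\le R$, $j\in M$ and $1\le m\le\alpha^r_j$. We call $r$ its layer and $j$ its owner. Each task has a buyer $b_\tau$ and a seller $s_\tau$. The direct surplus of $(b_\tau,s_{\tau'})$ is $1$ if $\tau$ is in an earlier layer than $\tau'$, and is $0$ otherwise. The matrix $A^{(j)}$ equals $A$, except for an entry $1$ at $(b_\tau,s_\tau)$ for each task owned by $j$. So $v(N)$ is the number of tasks.

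For admissible $\pi$, $\varphi_j(\pi)$ is the sum of $\max\{0,1-\pi_{b_\tau}-\pi_{s_\tau}\}$ over the tasks of $j$. Thus equality holds in \eqref{eq:dual} exactly when $\pi_{b_\tau}+\pi_{s_\tau}\le1$ for all $\tau$. Associate with $\tau$ the interval $[\pi_{s_\tau},1-\pi_{b_\tau}]$. A core allocation is then the same as a choice of subintervals of $[0,1]$, one for each task, such that each interval ends no later than those of later layers begin. Each middleman earns the total length of her intervals.

Let $\lambda_r$ be the greatest length in layer $r$, or zero if the layer is empty. Then $\sum_r\lambda_r\le1$ and $y\le\sum_r\lambda_r\alpha^r$, so $y\in P$. Conversely, we obtain $y=\alpha^r$ by choosing $[0,1]$ in layer $r$, $[0,0]$ in earlier layers and $[1,1]$ in later ones. Hence $P(\gamma)=P$.

Now remove $j$. For each $m\le\max_r\alpha^r_j$, list the tasks $(r,j,m)$ by increasing layer, and let the buyer of each trade directly with the seller of the next. This loses one unit for each $m$. So $mc_j\le\max_r\alpha^r_j$, and equality follows from the necessity of (ii).

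\smallskip
\emph{Step 3: real right-hand sides.} Assume (i) and (ii), and write $P_{\theta'}=\{y\ge0:Gy\le\theta'\}$. For each vertex $y$ of the polytope $P=P_\theta$, choose $|M|$ linearly independent constraints that are tight at $y$. Solving them as equations with $\theta'$ in place of $\theta$ gives a point $y(\theta')$, which is linear in $\theta'$ with rational coefficients. The vectors $\theta'$ such that $y(\theta')\in P_{\theta'}$ for all vertices $y$ form a rational polyhedral cone containing $\theta$. So $\theta=\sum_h\lambda_h\theta^h$ with $\lambda_h>0$ and rational vectors $\theta^h$ in this cone.

We claim that $P=\sum_h\lambda_hP_{\theta^h}$. The inclusion $\supseteq$ is immediate, and $\subseteq$ holds because each vertex satisfies $y=\sum_h\lambda_h\,y(\theta^h)$. Each $P_{\theta^h}$ is therefore a non-empty polytope. It is down-closed and has rational vertices, so a positive multiple of it has integer vertices. By Steps 1 and 2, $P$ is realized with $mc_j=\max_{y\in P}y_j$ for all $j$.

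\smallskip
\emph{Step 4: raising one marginal contribution.} Take two buyers and three sellers. Either buyer has direct surplus $1$ with the first seller and $0$ with the others. Let all entries of $A^{(j)}$ be $1$, and let $A^{(h)}=A$ for $h\ne j$. Then $v(N)=2$. Each seller has marginal contribution $0$ and gets $0$ in the core, so each buyer gets $1$. Hence $P(\gamma)=\{0\}$, while $mc_j=1$ and $mc_h=0$ for $h\ne j$. To finish the proof, add to the market of Step 3 one such market for each $j$, scaled by $\beta_j-\max_{y\in P}y_j$.
\end{proof}

The argument for (i) shows that every down-closed polytope with rational vertices has the required form. The absence of a middleman-optimal allocation, observed by ABS, is the case in which $P$ is not a box. The market in Step 4 shows that their result on marginal contributions with two buyers and two sellers fails once a third seller is added. That a useful intermediary may earn nothing was noted in a related model by Blume et al.\ (2009).

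\section{Core, kernel and bargaining set}\label{sec:barg}

The bargaining set and the kernel are always non-empty, so showing that one of them lies in the core strengthens the non-emptiness of the core. We give two such results, and then examples that mark their limits.

Throughout, $x$ is an imputation outside the core, $e^*>0$ is the largest excess at $x$, and $\D$ is the family of coalitions with excess $e^*$. Neither $\emptyset$ nor $N$ belongs to $\D$. A player is \emph{paid} if her payoff is positive. The next lemma uses the type of objection introduced by Solymosi (1999).

\begin{lemma}\label{lem:obj}
Let $R$ be an inclusion-maximal member of $\D$, let $t,r\in R$ be distinct, and let $l\notin R$. If $s_{lt}<e^*$ and every coalition of positive excess contains $t$ or $r$, then $x$ is not in the bargaining set.
\end{lemma}

\begin{proof}
Let $t$ object against $l$ with $R$, dividing $e^*$ into positive bonuses with $u_r>s_{lt}$. Suppose that $T$ counters. Then $r\notin T$, because $e(T)\le s_{lt}<u_r$. So $e(T)\le0$, which forces $T\cap R=\emptyset$ and $e(T)=0$. By superadditivity $R\cup T\in\D$, contradicting the maximality of $R$.
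\end{proof}

\begin{theorem}\label{thm:barg}
\begin{itemize}
\item[(i)] In a linear market with at most two buyers or at most two sellers, and any number of middlemen, the bargaining set equals the core.
\item[(ii)] In a substitutable market, every kernel imputation at which at most one middleman is paid lies in the core. In particular, with one middleman the kernel is contained in the core.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By symmetry assume that there are at most two buyers. Given an imputation $x$ outside the core, we look for $R,t,r,l$ as in Lemma \ref{lem:obj}.

A \emph{trade} is a buyer-seller pair, with or without a middleman. Its \emph{margin} is its surplus minus the payoffs of its buyer and seller. Its \emph{gain} is its margin minus the payoff of its middleman, if it has one. The participants of a trade have excess at least its gain. The participants of two trades with different buyers and different sellers have excess at least the sum of the gains. If the two trades share a middleman, this excess is at least the gain of one plus the margin of the other. The worth of a coalition $T$ of positive excess is realized by one or two trades. If $T\in\D$, every paid member of $T$ takes part in them, since otherwise dropping her would raise the excess.

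\emph{Case 1: some buyer $t$ belongs to all members of $\D$.} Take any maximal $R\in\D$ and any $l\notin R$. Then $s_{lt}<e^*$. If $R$ contains a second buyer, let $r$ be that buyer. Otherwise $R$ is realized by one trade of gain $e^*$, and we let $r$ be its seller. A coalition of positive excess avoiding $t$ and $r$ would then contain a trade of positive gain with another buyer and another seller, giving an excess above $e^*$. So Lemma \ref{lem:obj} applies.

\emph{Case 2: there are two buyers $b_1,b_2$, each missing from some member of $\D$.} Then each buyer has a trade of gain $e^*$. As no excess is above $e^*$, these trades have the same seller $k$, and every trade of positive gain involves $k$. Hence a coalition of positive excess that avoids $k$ contains both buyers. In particular, every coalition of positive excess contains $k$ or $b_1$. Choose a maximal $R\in\D$ containing $b_1$ and $k$. It suffices to find $l\notin R$ with $s_{lk}<e^*$ or $s_{lb_1}<e^*$. If $k$ belongs to all members of $\D$, any $l\notin R$ will do, so assume it does not.

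Let $T\in\D$ avoid $k$. It is realized by two trades, neither with positive gain. So they share a paid middleman $h$, and both have positive margin. We claim that every member of $\D$ containing $h$ contains both buyers. Otherwise there would be a trade through $h$ of gain $e^*$, with seller $k$. Adding the trade of the other buyer in $T$ would give an excess above $e^*$.

By the claim, $N\setminus\{b_2\}\notin\D$. So there is $l\notin R$ with $l\ne b_2$, and $l$ is paid because $R$ is maximal. Suppose that $s_{lb_1}=s_{lk}=e^*$. By the first equality, $l$ lies in a member of $\D$ that avoids $b_1$. She therefore takes part in a trade between $b_2$ and $k$, so she is a middleman. By the second, $l$ lies in some $T\in\D$ avoiding $k$, so she is the middleman $h$ of that $T$. This contradicts the claim.

\smallskip
(ii) Suppose that $x$ is in the kernel but not in the core, and that no middleman other than the player $h$ is paid. Consider the substitutable market with technologies $f_j(X)-x(X)$ and direct surpluses $\max\{0,a_{ik}-x_i-x_k\}$. Since $x\ge0$, its game is
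\[
w(T)=\max_{R\subseteq T}\,[v(R)-x(R\cap U)]=\max_{R\subseteq T}\,[e(R)+x(R\cap M)].
\]
In particular $w(N)\le e^*+x(M)$. By Proposition \ref{prop:bal} there is $p\in\Core(w)$.

Some $R\in\D$ avoids $h$. Indeed, if a member of $\D$ contains $h$, it misses some $l$, and $s_{lh}=s_{hl}=e^*$. As $p(R)\ge w(R)\ge e^*>0$, there is $t\in R$ with $p_t>0$. Now $s_{ht}=s_{th}=e^*$, so some $T\in\D$ contains $h$ but not $t$. We reach the contradiction
\[
w(N)\le e^*+x(M)\le w(T)\le p(T)\le w(N)-p_t . \qedhere
\]
\end{proof}

Both parts fail with three buyers and two middlemen. The next example adapts Example 4 of Atay et al.\ (2024), with the capacities of their firms replaced by sellers, who are now players too.

\begin{example}\label{ex:kernel}
Take a linear market with three buyers, middlemen $1$ and $2$, and four sellers split into pairs $S_1$ and $S_2$. A trade through $j$ with a seller in $S_j$ yields $4$, and all other trades yield $0$. So $v(N)=12$. Let $x$ pay $0$ to each buyer, $4$ to each middleman and $1$ to each seller.

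A coalition with no middleman has excess at most $0$, and one with both has excess at most $12-8-3=1$. A coalition whose only middleman is $j$ has excess at most $2$. Equality holds exactly when it consists of the team $\{j\}\cup S_j$ and at least two buyers. So $x$ is not in the core, and $s_{tl}=2$ unless $t$ and $l$ are in the same team.

The two sellers of a team are symmetric. For $k\in S_j$, no coalition of excess $2$ separates $j$ from $k$, and all excesses are integers, so $s_{jk},s_{kj}\le1$. The coalition $N\setminus\{k\}$ gives $s_{jk}=1$. The other team, together with $k$ and two buyers, gives $s_{kj}=1$. Hence $x$ is in the kernel, and so in the bargaining set.
\end{example}

In part (ii), the kernel cannot be replaced by the bargaining set.

\begin{example}\label{ex:barg}
Take a linear market with one middleman, seven buyers, two local sellers and seven remote sellers. Every mediated trade yields $4$. A direct trade yields $4$ with a local seller and $0$ with a remote one. So $v(N)=28$. Let $x$ pay $22$ to the middleman, $3$ to each local seller and $0$ to the others. A buyer and a local seller have excess $1$, so $x$ is not in the core. Excesses are at most $6$ with the middleman and at most $2$ without her.

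A player with payoff zero counters any objection on her own. In an objection against a local seller, the bonuses add up to at most $6$. So some buyer other than the objector receives a bonus of at most $1$, and the seller counters with that buyer. In an objection against the middleman, the bonuses add up to at most $2$. She counters with six buyers and six remote sellers, none of them the objector, since this coalition has excess $24-22=2$. Hence $x$ is in the bargaining set.
\end{example}

\section{Concluding remarks}\label{sec:conc}

For buyers and sellers, the core and the nucleolus of a substitutable market are those of an assignment game. The resemblance does not extend to the middlemen, whose core payoffs can form any down-closed rational polytope already in linear markets. Nor does it extend to the kernel and the bargaining set, which can contain points outside the core.

Two questions remain. Theorem \ref{thm:barg} and Example \ref{ex:barg} show that the smallest short side of a linear market with one middleman whose bargaining set exceeds the core is between three and seven, and we do not know its value. Also, Theorem \ref{thm:payoffs} places no bound on the number of traders. It would be interesting to know how many are needed to realize a given polytope.

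\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Atay, A., Bahel, E., and Solymosi, T. (2023). Matching markets with middlemen under transferable utility. \emph{Annals of Operations Research}, 322:539--563. Preprint arXiv:2109.05456 (2021).
\item Atay, A., N\'u\~nez, M., and Solymosi, T. (2024). A many-to-one job market: more about the core and the competitive salaries. arXiv:2404.04847.
\item Atay, A. and Solymosi, T. (2018). On bargaining sets of supplier-firm-buyer games. \emph{Economics Letters}, 167:99--103.
\item Baldwin, E. and Klemperer, P. (2019). Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 87:867--932.
\item Bateni, M., Hajiaghayi, M., Immorlica, N., and Mahini, H. (2010). The cooperative game theory foundations of network bargaining games. \emph{Proceedings of ICALP}. arXiv:1004.4317.
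\item Blume, L., Easley, D., Kleinberg, J., and Tardos, \'E. (2009). Trading networks with price-setting agents. \emph{Games and Economic Behavior}, 67:36--50.
\item Davis, M. and Maschler, M. (1967). Existence of stable payoff configurations for cooperative games. In \emph{Essays in Mathematical Economics in Honor of Oskar Morgenstern}. Princeton University Press.
\item Driessen, T. (1998). A note on the inclusion of the kernel in the core of the bilateral assignment game. \emph{International Journal of Game Theory}, 27:301--303.
\item Fujishige, S. and Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28:463--469.
\item Gul, F. and Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87:95--124.
\item Hatfield, J., Kominers, S., Nichifor, A., Ostrovsky, M., and Westkamp, A. (2013). Stability and competitive equilibrium in trading networks. \emph{Journal of Political Economy}, 121:966--1005.
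\item Kelso, A. and Crawford, V. (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50:1483--1504.
\item Llerena, F., N\'u\~nez, M., and Rafels, C. (2011). A geometric characterization of the nucleolus of the assignment game. Working Paper E11/260, Universitat de Barcelona.
\item Maschler, M., Peleg, B., and Shapley, L. (1979). Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research}, 4:303--338.
\item Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.
\item Quint, T. (1991). Characterization of cores of assignment games. \emph{International Journal of Game Theory}, 19:413--420.
\item Schmeidler, D. (1969). The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 17:1163--1170.
\item Schneider, H. and Schneider, M. (1991). Max-balancing weighted directed graphs and matrix scaling. \emph{Mathematics of Operations Research}, 16:208--222.
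\item Shapley, L. and Shubik, M. (1971). The assignment game I: the core. \emph{International Journal of Game Theory}, 1:111--130.
\item Shioura, A. and Yang, Z. (2015). Equilibrium, auction, and generalized gross substitutes and complements. \emph{Journal of the Operations Research Society of Japan}, 58:410--435.
\item Solymosi, T. (1999). On the bargaining set, kernel and core of superadditive games. \emph{International Journal of Game Theory}, 28:229--240.
\item Stanley, R. (1986). Two poset polytopes. \emph{Discrete and Computational Geometry}, 1:9--23.
\item Stuart, H. (1997). The supplier-firm-buyer game and its $m$-sided generalization. \emph{Mathematical Social Sciences}, 34:21--27.
\item Sun, N. and Yang, Z. (2006). Equilibria and indivisibilities: gross substitutes and complements. \emph{Econometrica}, 74:1385--1402.
\end{list}}

\end{document}
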